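# The Slider Theorem from One Commutator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "Slider Theorem" of Movassagh and Edelman places the kurtosis of a random quantum spin chain between those of its *classical* and *isotropic* approximations, with a universal mixing parameter $p$. We give a short, self-contained proof. The setting is an open chain of $N\ge3$ sites with independent, identically distributed, non-scalar nearest neighbor terms, real ($\beta=1$) or complex ($\beta=2$), having Haar eigenvectors and finite fourth moments. Each fourth moment falls short of the classical one by the mean square of a commutator. A single Gaussian calculation evaluates this commutator for both the chain and the isotropic sum, and the arithmetic-geometric mean inequality compares the two. We obtain the closed form of $p$ for odd and even $N$, and the bounds $0<1-p<\min(1,4/N)$. For other $\beta>0$, where the original theory is formal, we prove the same bounds for the closed form.

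## I. THE KURTOSIS OF A SPIN CHAIN

The *density of states* (DOS) of a Hamiltonian determines its thermodynamics. It is hard to compute for interacting spins, because the matrix is exponentially large and its summands do not commute. Consider $N$ spins of dimension $d$ on a line,

$$
H=\sum_{l=1}^{N-1}\mathbb I_{d^{l-1}}\otimes h_l\otimes\mathbb I_{d^{N-l-1}}=H_{\rm odd}+H_{\rm even},\tag{1}
$$

where $h_l$ is a random Hermitian $d^2\times d^2$ matrix and the terms are grouped by the parity of $l$. Within each group the terms act on disjoint sites, so the spectra of $H_{\rm odd}$ and $H_{\rm even}$ are known. The problem is to add them.

Movassagh and Edelman [1] (see also [2, 3]) add them in two approximate ways: *classically*, as if the two matrices commuted, and *isotropically*, as if their relative eigenvectors were Haar distributed. Their method of Isotropic Entanglement mixes the two resulting densities with weights $p$ and $1-p$, chosen to reproduce the kurtosis $\gamma_2$ of the quantum problem. Their main result, the Slider Theorem, concerns independent, identically distributed local terms with Haar eigenvectors. It says that

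$$
\gamma_2^{iso}\le\gamma_2^{q}\le\gamma_2^{c},
$$

so that $0\le p\le1$, and that $p\to1$ as $N\to\infty$. Moreover $p$ is given by a formula that does not involve the local eigenvalues.

The proof in [1] sorts the fourfold products of local terms into types and evaluates $\gamma_2^c-\gamma_2^{iso}$ and $\gamma_2^c-\gamma_2^q$ by separate calculations. The second passes through singular values, products of Wishart matrices and a QR decomposition. A polynomial inequality in $d$ and $\beta$ finishes the argument. A shorter treatment appears in [4], but it assumes that the relative eigenvector matrix is permutation invariant, which fails for the chain [1, Sec. IV D]. The diagrammatic methods of [5] evaluate moments of such Hamiltonians in the limit of large $d$. A recent review is [6].

## II. THE METHOD OF PROOF

### A. Overview

The main observation is that *the isotropic sum is itself a three-site chain*, whose end sites have dimension one and whose middle site has dimension $d^N$. One calculation on three sites of dimensions $(a,b,c)$ therefore serves for both problems. There are four steps.

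1. Each fourth moment is the classical one minus the mean square of a commutator.
2. For two overlapping terms, this mean square can be computed with Gaussian matrices.
3. Along the chain, the commutators of neighboring terms are orthogonal.
4. The arithmetic-geometric mean inequality compares the cases $(d,d,d)$ and $(1,d^N,1)$.

We need no moments of Haar or Wishart matrices and no enumeration of fourfold products of local terms. No result of [1] is assumed.

### B. Borrowed Ingredients

The symmetry argument that opens the proof of Lemma 2 is due to Movassagh and Edelman [1, Sec. IV D], [4, Lemma 5]. They fix the resulting constant with rank one projectors, whereas we use Gaussian matrices. Keating, Linden and Wells [7] compared a qubit chain with a commuting model through Hilbert-Schmidt norms of commutators, using independence to discard cross terms. They did so to bound the error in a central limit theorem, and here the same norm enters an exact identity. Gaussian matrices on overlapping tensor factors were studied by Śniady [8], and the index contraction below is a standard one for such matrices.

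## III. THE THREE SUMS

Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. "Haar" refers to the orthogonal or unitary group accordingly. Put

$$
m=d^N,\qquad \alpha=2/\beta,\qquad\theta=\alpha-1 .
$$

Let $\tau$ be the trace divided by the dimension, $\varphi=\mathbb E\,\tau$, and $\|M\|^2=\tau(M^\dagger M)$. Tensoring with an identity changes none of these, so we often omit identity factors.

For a Hermitian $M$ with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$, write

$$
\operatorname{var}(\lambda)=\tau(M^2)-\tau(M)^2,\qquad v(M)=\mathbb E\operatorname{var}(\lambda).
$$

**Definition.** A random Hermitian matrix $h$ over $\mathbb F$ is **invariant** if it is distributed as $U\operatorname{diag}(\lambda)U^{-1}$, with $U$ Haar and independent of $\lambda$.

If $h$ is invariant, then $\mathbb E\,h^j$ commutes with the whole group and is therefore a multiple of the identity.

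**Assumptions.** We take $N\ge3$ and $d\ge2$. The $h_l$ are independent and invariant, with $\varphi(h_l^4)<\infty$. The $k_o=\lfloor N/2\rfloor$ odd terms have a common value $v(h_l)=v_o>0$, and the $k_e=\lfloor (N-1)/2\rfloor$ even terms have a common value $v(h_l)=v_e>0$. Identically distributed terms that are not almost surely scalar are a special case.

Let $A$ and $B$ be the $m\times m$ diagonal matrices of eigenvalues of $H_{\rm odd}$ and $H_{\rm even}$. Each of the following sums has the form $X+Y$, where $X$ and $Y$ are independent and have the spectra of $A$ and $B$.

### A. Classical

Here $X=A$ and $Y=\Pi^{-1}B\Pi$, with $\Pi$ an independent uniform permutation matrix. The summands commute.

### B. Isotropic

This sum is $A+Q^{-1}BQ$, with $Q$ an independent $m\times m$ Haar matrix. Conjugation by a further independent Haar matrix $U$ preserves the spectrum, and $U$ and $QU$ are independent Haar matrices. We may thus take $X=U^{-1}AU$ and $Y=(QU)^{-1}B(QU)$, which are independent and invariant.

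### C. Quantum

Here $X=H_{\rm odd}$ and $Y=H_{\rm even}$, so the sum is Eq. (1).

In each case the moments of the DOS are $m_r=\varphi\big((X+Y)^r\big)$. The kurtosis is $\gamma_2=\kappa_4/\sigma^4$, where $\sigma^2$ is the variance and the fourth cumulant $\kappa_4$ is $m_4$ plus a polynomial in $m_1,m_2,m_3$. We define $p$ by

$$
\gamma_2^q=p\,\gamma_2^c+(1-p)\,\gamma_2^{iso}.\tag{2}
$$

## IV. THEORY OF THE SLIDER

### A. Three Moments Match, and the Fourth Departs by a Commutator

**Lemma 1.** *For each of the three sums, put $D=\mathbb E\|[X,Y]\|^2$. Then for $r\le4$,*

$$
m_r=\sum_{j=0}^r\binom rj\varphi(A^j)\,\varphi(B^{r-j})-\delta_{r4}\,D .
$$

*Proof.* In each case $\mathbb E\,Y^j$ is a multiple of the identity for $j\le4$. For the classical sum this is because $\Pi$ averages the diagonal, and for the isotropic sum it is invariance. For the quantum sum, $Y^j$ is a sum of tensor products of powers of independent invariant matrices. Since $X$ is independent of $Y$, we get $\varphi(X^iY^j)=\varphi(A^i)\varphi(B^j)$ for $i+j\le4$.

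Every word of length at most four in $X$ and $Y$ is a cyclic rotation of some $X^iY^j$, except for $XYXY$ and $YXYX$. Replacing these two by $X^2Y^2$ gives the binomial sum, and raises the normalized trace by

$$
2\tau(X^2Y^2)-2\tau(XYXY)=\|[X,Y]\|^2.\tag{3}
$$

Taking expectations proves the lemma. ∎

In particular the three sums share their first three moments, which is the Matching Three Moments Theorem of [1]. The classical commutator vanishes, so

$$
\gamma_2^c-\gamma_2^q=\frac{D_q}{\sigma^4},\qquad\gamma_2^c-\gamma_2^{iso}=\frac{D_{iso}}{\sigma^4}.\tag{4}
$$

Both differences are visibly nonnegative.

### B. Two Overlapping Terms

**Lemma 2. (The Overlap Lemma)** *Let $a,c\ge1$ and $b\ge2$. Let $h$ and $h'$ be independent invariant matrices on $\mathbb F^a\otimes\mathbb F^b$ and $\mathbb F^b\otimes\mathbb F^c$, with finite second moments. Then $S=h\otimes\mathbb I_c$ and $T=\mathbb I_a\otimes h'$ satisfy*

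$$
\mathbb E\|[S,T]\|^2=2\rho(a,b,c)\,v(h)\,v(h'),\tag{5}
$$

*where*

$$
\rho(a,b,c)=\frac{(b-1)\big[ac(b+1)+\theta(a+c-1)\big]}{V(ab)\,V(bc)},\qquad V(n)=\frac{(n-1)(n+\alpha)}{n}.
$$

*Proof.* Fix the eigenvalues $\lambda$ of $h$ and $\lambda'$ of $h'$, and average $\|[S,T]\|^2$ over the eigenvectors. The result is a quadratic form in $\lambda$. It is symmetric, since a permutation can be absorbed into a Haar matrix, so it is a combination of $\sum\lambda_i^2$ and $(\sum\lambda_i)^2$. It vanishes at $\lambda=(1,\dots,1)$, where $S=\mathbb I$, so it is a multiple of $\operatorname{var}(\lambda)$. The same is true in $\lambda'$. Hence it equals $2\rho\operatorname{var}(\lambda)\operatorname{var}(\lambda')$, with $\rho$ depending only on $a,b,c,\beta$. Averaging over $\lambda$ and $\lambda'$ gives Eq. (5) with this constant.

We may now find $\rho$ from any convenient pair. Take $h$ and $h'$ from the Gaussian orthogonal or unitary ensemble, normalized by

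$$
\mathbb E\,h_{rs}h_{tu}=\delta_{ru}\delta_{st}+\theta\,\delta_{rt}\delta_{su}.
$$

In dimension $n$ this gives $\mathbb E\,h^2=(n+\theta)\mathbb I$ and $\mathbb E\,\tau(h)^2=(1+\theta)/n$. Therefore $v(h)=V(ab)$, $v(h')=V(bc)$, and

$$
\varphi(S^2T^2)=(ab+\theta)(bc+\theta).
$$

For the other term of Eq. (3), let $i,j$ index the first site, $x,y,z,w$ the middle site, and $\mu,\nu$ the last. Then

$$
\operatorname{Tr}(STST)=\sum h_{ix,jy}\;h'_{y\mu,z\nu}\;h_{jz,iw}\;h'_{w\nu,x\mu}.
$$

Taking the expectation and summing over $i,j,\mu,\nu$ leaves

$$
\sum_{x,y,z,w}\big(a^2\delta_{xw}\delta_{yz}+\theta a\,\delta_{xz}\delta_{yw}\big)\big(c^2\delta_{xy}\delta_{zw}+\theta c\,\delta_{xz}\delta_{yw}\big).
$$

The $\theta^2$ term has two free indices, and each of the other three terms has one. Dividing by the dimension $abc$,

$$
\varphi(STST)=ac+\theta(a+c)+\theta^2b .
$$

Since $\theta\in\{0,1\}$ we have $\theta^2=\theta$, and so

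$$
\varphi(S^2T^2)-\varphi(STST)=(b-1)\big[ac(b+1)+\theta(a+c-1)\big].
$$

By Eq. (3), the left side equals $\rho\,V(ab)V(bc)$. ∎

We need two values of $\rho$:

$$
\rho_{iso}\equiv\rho(1,m,1)=\frac1{(1-1/m)(1+\alpha/m)},\qquad
\rho_q\equiv\rho(d,d,d)=\frac{R}{(1+\alpha/d^2)^2},\tag{6}
$$

where

$$
R=\frac{d^3+d^2-2d+1+\alpha(2d-1)}{(d-1)(d+1)^2}.
$$

### C. The Value of $p$ and Its Universality

**Lemma 3. (Universality)** *Under the assumptions of Section III, $p$ depends only on $N$, $d$ and $\beta$:*

$$
\boxed{\;1-p=\frac{N-2}{k_ok_e}\cdot\frac{\rho_q}{\rho_{iso}}=\frac{N-2}{k_ok_e}\left(1-\frac1m\right)\frac{(1+\alpha/m)\,R}{(1+\alpha/d^2)^2}\;}\tag{7}
$$

*Proof.* Once the local terms are fixed, a uniformly chosen eigenvalue of $A$ is a sum of independent, uniformly chosen eigenvalues of the odd terms. Variances add, so $v(A)=k_ov_o$, and likewise $v(B)=k_ev_e$. Lemma 2 with dimensions $(1,m,1)$ gives

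$$
D_{iso}=2k_ok_e\,v_ov_e\,\rho_{iso}.\tag{8}
$$

In the chain, terms on disjoint sites commute, so

$$
[H_{\rm odd},H_{\rm even}]=\sum_{l=1}^{N-2}\pm C_l,\qquad C_l=[h_l,h_{l+1}].
$$

If $l<l'$, then $C_{l'}$ does not involve $h_l$. Averaging $C_l$ over $h_l$ alone gives zero, because $\mathbb E\,h_l$ is a multiple of the identity. Thus $\varphi(C_l^\dagger C_{l'})=0$, and the mean squares of the $C_l$ add. Lemma 2 with dimensions $(d,d,d)$ gives

$$
D_q=2(N-2)\,v_ov_e\,\rho_q.\tag{9}
$$

By Eqs. (2) and (4), $1-p=D_q/D_{iso}$, and $v_ov_e$ cancels. ∎

Comment: For $N=2k+1$, Eq. (7) is the closed form of [1, Sec. IV E], identically in $\beta$. Indeed $1-1/m=1-d^{-2k-1}$, and the remaining factors there are

$$
1-\Big(\frac{k-1}{k}\Big)^2=\frac{N-2}{k_ok_e},\qquad 1-\frac{1-d^{1-2k}}{1+\beta d^2/2}=\frac{1+\alpha/m}{1+\alpha/d^2},
$$

$$
\Big(\frac d{d+1}\Big)^2\,\frac{\beta(d^3+d^2-2d+1)+4d-2}{(d-1)(\beta d^2+2)}=\frac R{1+\alpha/d^2}.
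$$

Comment: As in [1], independence from the eigenvalues does not require Haar local eigenvectors. Suppose $h_l=U_l\operatorname{diag}(\lambda^{(l)})U_l^{-1}$, where the $U_l$ have any common law, each $\lambda^{(l)}$ has exchangeable entries, and all of these are independent. Then $\mathbb E\,h_l^j$ is still scalar, and the first paragraph of the proof of Lemma 2 still applies. So the first equality of Eq. (7) holds, with $\rho_q$ replaced by a constant determined by the law of $U_l$. The theorem below uses the Haar value.

### D. The Slider Theorem

**Theorem. (The Slider Theorem)** *Under the assumptions of Section III, with $\beta\in\{1,2\}$,*

$$
\gamma_2^{iso}<\gamma_2^q<\gamma_2^c .
$$

*The parameter in $\gamma_2^q=p\gamma_2^c+(1-p)\gamma_2^{iso}$ is given by Eq. (7) and satisfies*

$$
0<1-p<\min(1,4/N).\tag{10}
$$

*In particular $\lim_{N\to\infty}p=1$. The expression in Eq. (7) satisfies Eq. (10) for every real $\beta>0$.*

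*Proof.* Let $\alpha>0$ be arbitrary. Since $d\ge2$, the denominator of $R$, which is $d^3+d^2-d-1$, is at least $d^3+d^2-2d+1$ and also at least $d^3$. Hence

$$
0<R\le1+\frac{(2d-1)\alpha}{d^3}.
$$

Using $m\ge d^3$ and the arithmetic-geometric mean inequality,

$$
\Big(1+\frac\alpha m\Big)R\le\Big(1+\frac\alpha{d^3}\Big)\Big(1+\frac{(2d-1)\alpha}{d^3}\Big)\le\Big(1+\frac\alpha{d^2}\Big)^2 .
$$

Eq. (7) now gives $0<1-p<(N-2)/(k_ok_e)$. This ratio is at most $1$, because $k_ok_e-(N-2)=(k_o-1)(k_e-1)\ge0$. It is at most $4/N$, because $k_ok_e\ge N(N-2)/4$. This proves Eq. (10).

For $\beta\in\{1,2\}$ we have $1-p=D_q/D_{iso}$ with $D_{iso}>0$. So $0<D_q<D_{iso}$, and Eq. (4) orders the kurtoses. ∎

The two limits noted in [1] can be read from Eq. (7):

$$
\lim_{d\to\infty}(1-p)=\frac{N-2}{k_ok_e},\qquad\lim_{N\to\infty}N(1-p)=4\rho_q .
$$

Comment: General $\beta$ is treated formally in [1]. Even for $\beta=4$, quaternion matrices on disjoint sites need not commute, so the odd terms do not form a commuting family. For $\beta\notin\{1,2\}$ we therefore read the theorem of [1] as a statement about its closed form. That statement is proved above, and we claim no matrix model for these values.

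Comment: The ratio $(N-2)/(k_ok_e)$ is the fraction of odd-even pairs that share a site. If the positive numbers $v(h_l)$ vary along the chain, the same proof replaces it by

$$
\frac{\sum_l v(h_l)\,v(h_{l+1})}{\sum_{l\ \rm odd}v(h_l)\,\sum_{l\ \rm even}v(h_l)}\le1 .
$$

The ordering of the kurtoses survives, although $p$ then depends on these weights.

## V. AN EXAMPLE: WISHART LOCAL TERMS

Take $d=2$ and $h_l=W_l^TW_l$, where $W_l$ is a $4\times4$ matrix of independent real standard Gaussians. Then $\varphi(h_l)=4$, $\varphi(h_l^2)=36$ and $\mathbb E\,\tau(h_l)^2=18$. Hence $v_o=v_e=18$ and $\sigma^2=20(N-1)$. Eq. (6) gives $\rho_q=20/27$, so by Eqs. (4) and (9),

$$
\gamma_2^c-\gamma_2^q=\frac{6(N-2)}{5(N-1)^2}.
$$

For $N=3,5,7,9,11$ this equals $\frac3{10},\frac9{40},\frac16,\frac{21}{160},\frac{27}{250}$, in agreement with the exact kurtoses tabulated in [1, Sec. V].

For $N=5$ and $d=2$ we can also compare $1-p$ with the simulations reported there.

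| | Eq. (7) | Simulation in [1] |
|---|---|---|
| $\beta=1$ | $2635/4608\approx0.57183$ | $0.57189$ |
| $\beta=2$ | $1023/1600\approx0.63938$ | $0.63912$ |

## VI. OPEN PROBLEMS

1. It is asked in [1] whether the alternating moments $\varphi\big((XY)^j\big)$ of the three sums are ordered in the same way for $j>2$. Our reduction to Gaussian matrices relies on the commutator norm being quadratic in each local term, so it does not reach these moments.
2. In a translation invariant chain all the $h_l$ are equal. Both the factorization in Lemma 1 and the orthogonality in Lemma 3 use independence, and it would be of interest to find what replaces them.
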